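# Adversarial Bayesian learning in dynamic games: When long-run values and cascades fail to converge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study long horizons in finite dynamic games with public actions and independent private states, which their owners observe through noisy, action-dependent channels. Each state consists of a constant type and a Markov component with strictly positive transition probabilities. For two-player zero-sum games we prove that the value converges, and that its limit can be computed to any precision, provided each player can learn his own type without signaling, whatever the opponent does. Without this proviso both conclusions can fail, even if no action affects any state, the observation kernels have full support, and only one player receives observations. For every $\varepsilon>0$ there is such a game whose value is at most $\varepsilon$ for infinitely many horizons and at least $1-\varepsilon$ for infinitely many others. Mertens' limit value conjecture therefore fails even for games played over an exogenous finite Markov chain. Moreover, no algorithm can tell whether the value of such a game tends to $0$ or eventually exceeds $1-\varepsilon$. In a three-player version, along one sequence of horizons an investor herds in nearly all periods of every equilibrium, and along another he acts correctly in nearly all periods of every equilibrium.

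## I. Introduction

People who learn from one another's decisions may stop learning before they find the truth. In the classical models of this phenomenon [2], [3], [4], each agent acts once. His choice does not depend on how many agents follow him, so the probability of a wrong cascade is a well-defined long-run quantity.

Vasal and Anastasopoulos [1] proposed a framework in which players stay for the whole game. Each player has his own Markov state and observes it privately, through a noisy channel that may depend on everyone's actions. They gave a recursion for structured perfect Bayesian equilibria, and found cascades in an investment game where nobody can disturb another player's observations. They pointed to games in which players are hostile to each other's learning, zero-sum games in particular, as a possible source of new phenomena. They also asked about the convergence of learning and the probability of entering a cascade.

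With forward-looking players, equilibria depend on the horizon. The first question is therefore whether the predictions of the model settle down as the horizon grows. One might expect so when each state is a constant type together with a rapidly mixing fluctuation. Beliefs about the type are martingales, and beliefs about the fluctuation forget the past exponentially fast. We show that this expectation is correct for zero-sum values when nobody can be kept from learning his own type, and that it can fail completely otherwise.

### A. Contributions

All our games are finite, with public actions and independent states of the form just described.

(a) Theorem 1 treats two-player zero-sum games in which each player can learn his type without signaling, whatever the opponent does. The value converges, and the limit is approximated by values of explicit finite games with an explicit error. Both players may control both fluctuations and both channels. If there are no constant types, the error at horizon $T$ is $O(1/T)$.

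(b) Theorems 2 and 3 treat zero-sum games in which actions affect no state, observation kernels have full support, and player 2 observes only actions. The value can oscillate forever between nearly $0$ and nearly $1$. It is also undecidable whether the value tends to $0$ or is eventually close to $1$.

(c) Theorem 4 carries both phenomena over to cascades in a three-player game. For some horizons, in every Nash equilibrium, an investor takes the same action in nearly all periods and is wrong with probability about $1/4$. For other horizons he is nearly always right in every Nash equilibrium.

### B. Relevant literature

*1) Learning by forward-looking players:* Bistritz, Heydaribeni and Anastasopoulos [5] study cascades when buyers may postpone a purchase. Rosenberg, Solan and Vieille [6] show that two patient players can trade information through costly actions. In both papers private signals are given at the start, and nobody can interfere with them.

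*2) Long zero-sum games:* The value converges in repeated games with incomplete information and observed actions [7], [8]. Mertens [9] conjectured that it converges in every finite zero-sum dynamic game. For an exogenous Markov chain observed perfectly by one player, this was proved by Renault [10]; see also Neyman [11]. Gensbittel and Renault [12] proved it for two independent exogenous chains, each observed perfectly by one player. This is the closest predecessor of Theorem 1. We allow noise and control but require positive transitions within each type, so neither result contains the other. Other positive results concern a better informed player who controls the evolution of beliefs [13], absorbing games with incomplete information [14], and hidden stochastic games under a Doeblin condition [15].

Ziliotto [16] disproved the general conjecture. Further examples appear in [17], [18], and undecidability for partially observed control appears in [19]. In these constructions the actions move the state. We know of no earlier counterexample in which the state is an exogenous finite Markov chain.

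*3) Borrowed ideas:* From [16], [17] we take the idea of coupling two regimes whose exit costs are of the same order, one regular and one oscillating. From [16] we also take the use of runs of successes. Our observation process is related to the embedding of weighted automata in stochastic ones [20] and to hidden Markov models for noisy parities [21]. The matrix encoding of Post's problem [22] goes back to Paterson [23]. Lemma 1 adapts the splitting of a Markov kernel [24]. Lemma 2 builds on the non-revealing strategies and block arguments of [7], [8], [10], [12].

Section II sets up the model. Section III proves convergence, Section IV gives the counterexamples, and Section V applies them to cascades. Section VI concludes. The longer proofs are in the Appendices.

## II. General model

### A. Notation

Subscripts denote periods, superscripts denote players, and $a_{1:t}=(a_1,\dots,a_t)$. The set of finite words over an alphabet $\Sigma$ is $\Sigma^*$, and $|s|$ is the length of the word $s$. A *bit* takes the values $\pm1$. To *flip* it with probability $\eta$ is to change its sign with that probability, independently of everything else. Entropy and mutual information use natural logarithms.

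### B. Model

There are $N$ players and $T$ periods, and all sets are finite. The state of player $i$ is $x_t^i=(k^i,z_t^i)$. It consists of a constant *type* $k^i\in\mathcal K^i$ and a *fluctuation* $z_t^i$. We put $K=\max_i|\mathcal K^i|$. The initial states are independent. Independently across players,

$$
z_{t+1}^i\sim Q_z^i(\cdot\mid k^i,z_t^i,a_t),\qquad w_t^i\sim Q_w^i(\cdot\mid k^i,z_t^i,a_{t-1}),
$$

where $a_t$ is the action profile of period $t$ and $a_0$ is a fixed profile. Throughout, every entry of every $Q_z^i$ is at least some $\beta\in(0,1)$.

Player $i$ sees past actions and his own observations. He draws $a_t^i\sim g_t^i(\cdot\mid a_{1:t-1},w_{1:t}^i)$. His rewards $R^i(x_t,a_t)\in[-1,1]$ are not observed, and he maximizes

$$
J_T^i(g)=\frac1T\,\mathbb E^g\sum_{t=1}^T R^i(x_t,a_t).
$$

This is the model of [1] with a particular form of state. The full-support transitions assumed there correspond to $K=1$. The investment example of [1] corresponds to trivial fluctuations.

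Write $P^i(\cdot\,\|\,a_{1:t-1})$ for the *open-loop law* of player $i$'s states and observations, that is, their law when the actions are fixed in advance. Multiplying the kernels gives

$$
P^g(x_t,w_{1:t},a_{1:t})=\prod_i\Big[P^i(x_t^i,w_{1:t}^i\,\|\,a_{1:t-1})\prod_{\tau\le t}g_\tau^i(a_\tau^i\mid a_{1:\tau-1},w_{1:\tau}^i)\Big].\tag{1}
$$

As noted in [1], the private variables of different players are therefore independent given the actions. A player's private random draws can be included in his own factor.

### C. Solution concept

A two-player game is zero-sum if $R^2=-R^1$. It then has a value $v_T=\max_{g^1}\min_{g^2}J_T^1(g)$, which is player 1's payoff in every equilibrium. For other games our statements hold for all Nash equilibria. They therefore hold for all perfect Bayesian equilibria, whatever the off-path beliefs.

## III. A methodology for games with unobstructed learning

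In this section the game is two-player and zero-sum.

**Definition 1.** Learning is *unobstructed* if for every $\delta>0$ there is $m=m(\delta)\ge1$ with the following property. Each player $i$ has a strategy for periods $1,\dots,m$ that does not use his observations, and an estimate $\hat k^i(a_{1:m},w^i_{1:m+1})$, such that $P(\hat k^i\ne k^i)\le\delta$ against every strategy of the opponent.

This always holds when $K=1$. It also holds if each player has an action and a real function $\psi$ of his observation with the following property. Under that action, as the fluctuation and the opponent's action vary, the means of $\psi$ span disjoint intervals for distinct types. Azuma's inequality then gives $m(\delta)=O(\ln(1/\delta))$. The binary symmetric channels in the example of [1] are of this kind.

We compare the game with a *block game*, which has $n$ blocks of $\ell$ periods. Each player is told his type. At the start of each block his fluctuation and observation are drawn afresh from the law of $(z_1^i,w_1^i)$ given $k^i$. Let $U_{\ell,n}$ be the value of the block game, with rewards averaged over its $n\ell$ periods.

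The first lemma says that a player who knows his type can add or remove a restart at a bounded cost.

**Lemma 1.** Suppose that player $i$ is told $k^i$. Let $\mathcal P$ and $\mathcal P'$ be two time-dependent Markov laws of motion for $(z_t^i,w_t^i)$, with the same initial law. Suppose both use the kernels $Q_z^i,Q_w^i$ outside $n$ fixed *exceptional* periods. For every strategy $g'$ of player $i$ under $\mathcal P'$ there is a strategy $g$ under $\mathcal P$ such that the two average rewards differ by at most $2n/(\beta T)$. This holds for every law of motion and every strategy of the opponent. The two strategies agree before the first exceptional period.

*Proof:* See Appendix A. ∎

The second lemma gives convergence of block games at a rate that does not depend on the block length.

**Lemma 2.** The limit $U_\ell=\lim_nU_{\ell,n}$ exists, and $|U_\ell-U_{\ell,n}|\le12\sqrt{\ln K/n}$.

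*Proof:* See Appendix B. ∎

**Theorem 1.** In a two-player zero-sum game with unobstructed learning, $v_T$ converges to a limit $v$. For all $\ell,n\ge1$,

$$
|v-U_{\ell,n}|\le\frac4{\beta\ell}+12\sqrt{\frac{\ln K}{n}}.\tag{2}
$$

There is a constant $C$, depending only on $\beta$ and $K$, such that for all $\delta>0$ and $T\ge2m(\delta)$,

$$
|v_T-v|\le2\delta+\frac{2m(\delta)}T+CT^{-1/3}.\tag{3}
$$

If $K=1$, then $|v_T-v|\le4/(\beta T)$.

*Proof:* See Appendix C. ∎

**Remark:** For rational data, $U_{\ell,n}$ is the value of a finite matrix game with rational entries. So (2) gives an algorithm that approximates $v$ to any precision, and the algorithm need not know $m(\delta)$.

## IV. Adversarial learning

**Definition 2.** A *pure learning game* is a game of Section II, with rational data, in which no kernel $Q_z^i$ depends on actions or types and every kernel $Q_w^i$ has full support.

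In such a game the whole path of the state can be drawn before play begins. Besides the current rewards, actions influence only what is observed.

### A. Construction

Fix a finite alphabet $\Sigma$, a row vector $\alpha\in\mathbb Q^d$, matrices $M_c\in\mathbb Q^{d\times d}$ for $c\in\Sigma$, and a column vector $\omega\in\mathbb Q^d$. Assume that the absolute values of all their entries sum to at most $1/4$. For a word $s=c_1\cdots c_n$, put

$$
f(s)=\alpha M_{c_1}\cdots M_{c_n}\omega .
$$

Then $|f(s)|\le1/4$. Fix also an integer $B\ge2$ and a rational $\eta\in(0,1/6)$. We build a zero-sum pure learning game $\mathfrak G(f,B,\eta)$. Player 1 has a uniform type $k\in\{-1,1\}$. Player 2 has a single state and a single possible observation.

*1) Actions and rewards:* Each player $i$ chooses a channel $b^i\in\{1,\dots,B\}$ and a switch $\sigma^i\in\{0,1\}$. Player 1 also chooses a guess $\gamma\in\{-1,0,1\}$, where $0$ means that he abstains. Player 2 also chooses a symbol $c\in\Sigma$ and announces a mode $\mu\in\{\mathsf H,\mathsf L,\mathsf Z\}$. The reward is

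$$
R^1=\begin{cases}\mathbf 1\{\mu=\mathsf H\}&\text{if }\gamma=0,\\ \gamma k&\text{if }\gamma\ne0.\end{cases}\tag{4}
$$

Each action profile determines a *successor mode* $\mu^+$ and a *letter* $\lambda$ in $\Lambda=\Sigma\cup\{\text{open},\text{close},\text{idle}\}$:

| $\mu$ | Condition | $\mu^+$ | $\lambda$ |
|---|---|---|---|
| $\mathsf H$ | $\sigma^2=1$ | $\mathsf L$ | close |
| $\mathsf H$ | $\sigma^2=0,\ b^1=b^2$ | $\mathsf H$ | $c$ |
| $\mathsf H$ | $\sigma^2=0,\ b^1\ne b^2$ | $\mathsf H$ | open |
| $\mathsf L$ | $\sigma^1=\sigma^2=0$ | $\mathsf L$ | idle |
| $\mathsf L$ | $\sigma^1\ne\sigma^2$ | $\mathsf H$ | open |
| $\mathsf L$ | $\sigma^1=\sigma^2=1$ | $\mathsf Z$ | idle |
| $\mathsf Z$ | none | $\mathsf Z$ | idle |

The profile $a_0$ has $\mu=\mathsf L$ and $\sigma^1=\sigma^2=0$. Player 2 is *consistent* in period $t$ if $\mu_t=\mu_{t-1}^+$. The mode is only part of his action, and the rules do not require consistency.

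A *completed word* is a run of consecutive periods whose letters are open, $c_1,\dots,c_n$, close, where $n\ge0$ and all $c_j\in\Sigma$. We identify it with the word $c_1\cdots c_n$. Different completed words occupy disjoint sets of periods.

*2) The fluctuation:* Player 1's fluctuation has two independent parts, both initially uniform.

The first part is $(u,y)\in\{\pm1\}^\Lambda\times\{\pm1\}^d$. Extend $y$ by a coordinate $y(0)=1$. Define matrices $G_\lambda$ indexed by $\{0,\dots,d\}$ as follows. For $r,r'\ge1$,

$$
G_{\text{open}}(0,r)=\alpha_r,\qquad G_c(r,r')=M_c(r,r'),\qquad G_{\text{close}}(r,0)=\omega_r .
$$

All other entries are zero, so $G_{\text{idle}}=0$. The transition probabilities are

$$
P(u',y'\mid u,y)=2^{-|\Lambda|-d}\Big[1+2\sum_{\lambda\in\Lambda}u'(\lambda)\,y^{\top}G_\lambda\,y'\Big].\tag{5}
$$

The bracket lies in $[1/2,3/2]$ and averages to $1$ over $u'$. So (5) is a strictly positive kernel.

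The second part consists of two bits $q_t(\mu),q'_t(\mu)$ for each mode $\mu$. The bit $q_{t+1}(\mu)$ is fresh and uniform. The bit $q'_{t+1}(\mu)$ is $q_t(\mu)$ flipped with probability $\eta$.

*3) Observations:* The observation $w_{t+1}^1$ has four bits. The *main bit* $o_{t+1}$ is $u_{t+1}(\lambda_t)$, multiplied by $k$ if $\lambda_t=\text{close}$, and then flipped with probability $1/4$. The three *check bits* are

$$
q_{t+1}(\mu_t^+)\qquad\text{and}\qquad k\,q'_{t+1}(\mu)\ \text{ for the two modes }\mu\ne\mu_t,
$$

each flipped with probability $\eta$. This kernel has full support.

**Lemma 3.** Fix $k$ and the actions $a_{1:t}$, and consider the open-loop law. Let $s_1,s_2,\dots$ be the words completed by period $t$. Let $\chi_j$ be the product of the bits $o_{\tau+1}$ over the periods $\tau$ of $s_j$, including its opening and closing periods.

(a) The probability of $o_{1:t+1}$ is $2^{-(t+1)}\prod_j\big(1+k f(s_j)\chi_j\big)$.

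(b) The check bits are independent of the main bits. If player 2 is consistent in periods $1,\dots,t$, the check bits are independent and uniform. If he is inconsistent in period $t$, a product of two check bits, specified by the actions, equals $k$ with probability at least $1-3\eta$.

*Proof:* See Appendix D. ∎

An inconsistency thus gives the type away. A consistent player 2 can leave the costly mode $\mathsf H$ only by completing a word $s$. Against a uniformly chosen channel this takes about $B^{|s|}$ periods, and it leaks information of order $f(s)^2$. Mode $\mathsf L$ is designed so that he needs about $\sqrt T$ exits to hold player 1 down. The relevant cost is therefore

$$
\Phi(T)=\min_{s\in\Sigma^*}\Big(\frac{B^{|s|}}{\sqrt T}+f(s)^2\sqrt T\Big).\tag{6}
$$

Let $\rho_T$ denote the expected fraction of periods in which $\mu_t=\mathsf H$.

**Lemma 4.** In $\mathfrak G(f,B,\eta)$ the following hold for every $T$.

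(a) Player 2 has a strategy that guarantees both $\rho_T\le4\Phi(T)$ and $J_T^1\le4\Phi(T)+2\sqrt{\Phi(T)}$.

(b) Player 1 has a strategy that guarantees

$$
J_T^1\ge1-6\eta-\frac3{\sqrt T}-\frac{C_\eta}{\Phi(T)},\qquad C_\eta=4+8\ln\frac1\eta .
$$

*Proof:* See Appendix E. ∎

### B. Oscillation and undecidability

Player 1 can always abstain, so $0\le v_T\le1$ in all these games.

**Theorem 2.** For every $\varepsilon>0$ there are a two-player zero-sum pure learning game, in which player 2 observes only actions, and an integer $D\ge2$ such that for all $j\ge0$,

$$
v_T\le\varepsilon\ \text{ if }T=D^{16j+4},\qquad v_T\ge1-\varepsilon\ \text{ if }T=D^{16j+12}.
$$

*Proof:* Take a one-symbol alphabet, $d=1$, $\alpha=\omega=D^{-1}$, $M_c=D^{-4}$ and $B=D^8$, with $D\ge12$. Then

$$
\Phi(T)=\min_{n\ge0}\Big(\frac{D^{8n}}{\sqrt T}+\frac{\sqrt T}{D^{8n+4}}\Big).
$$

If $\sqrt T=D^{8j+2}$, the choice $n=j$ gives $\Phi(T)\le2D^{-2}$. If $\sqrt T=D^{8j+6}$, the second term is at least $D^2$ for $n\le j$, and the first is at least $D^2$ for $n>j$. So $\Phi(T)\ge D^2$. Choose $\eta\le\varepsilon/12$, then choose $D$ large, and apply Lemma 4. ∎

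**Theorem 3.** Fix $\varepsilon\in(0,1)$. Consider two-player zero-sum pure learning games in which player 2 observes only actions. No algorithm distinguishes those with $v_T\to0$ from those with $v_T>1-\varepsilon$ for all large $T$.

*Proof:* An instance of Post's correspondence problem is a finite family of pairs $(F_c,F'_c)_{c\in\Sigma}$ of words over $\{1,2\}$. For $s\in\Sigma^*$, let $F_s$ and $F'_s$ be the corresponding concatenations. It is undecidable whether some nonempty $s$ satisfies $F_s=F'_s$ [22].

Let $\langle F\rangle$ be the integer whose base-3 digits are $F$. This map is injective. When a symbol is appended to $s$, the row vector $(\langle F_s\rangle,\langle F'_s\rangle,1,\mathbf 1\{|s|=0\})$ is multiplied by an integer matrix that depends only on that symbol. Hence

$$
f_0(s)=\langle F_s\rangle-\langle F'_s\rangle+\mathbf 1\{|s|=0\}
$$

has the form $\alpha M_{c_1}\cdots M_{c_n}\omega$ with integer entries. It vanishes exactly at the solutions. Divide all entries by an integer $D$ large enough for the normalization of Section IV-A. This gives $f(s)=D^{-|s|-2}f_0(s)$. Take $B=4D^2$ and $\eta\le\varepsilon/12$.

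If $s$ is a solution, then $\Phi(T)\le B^{|s|}/\sqrt T\to0$. So $v_T\to0$ by Lemma 4(a).

If there is no solution, then $f(s)^2\ge D^{-2|s|-4}$ for every $s$. The product of the two terms in (6) is then at least $4^{|s|}D^{-4}$. Their sum is therefore at least

$$
\max\big\{2^{|s|}D^{-2},\ D^{-2|s|-4}\sqrt T\big\}.
$$

This tends to infinity with $T$, uniformly in $s$. So $\Phi(T)\to\infty$, and Lemma 4(b) gives $v_T>1-\varepsilon$ for large $T$. ∎

### C. Remarks

**Remark:** If player 1 observed his state perfectly, the value would converge by [10]. If he were told only his type, it would converge by Theorem 1's proof, with no learning phase needed. The oscillation thus comes from player 2's ability to keep him ignorant of one bit.

**Remark:** The fluctuation does forget its past exponentially fast. But the type remains useful for the entire game, so even correlations across about $\ln T$ periods add up to something valuable. A longer horizon makes the players sensitive to longer patterns of actions.

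## V. Informational cascades

In [1], a cascade is a situation in which future actions are fixed regardless of private information. We use an approximate version for a single player.

**Definition 3.** Under a strategy profile, player $i$ is in an *$\varepsilon$-cascade on action $a^i$* if the expected fraction of periods in which he takes another action is at most $\varepsilon$.

### A. Example with adversarial learning

Start from $\mathfrak G(f,B,\eta)$ and write $k^1$ for $k$. Make mode $\mathsf H$ more costly for player 2 by setting

$$
R^2=-\tfrac12\big(R^1+\mathbf 1\{\mu=\mathsf H\}\big).
$$

Add an investor, player 3, similar to those in [1]. He has an independent uniform type $k^3\in\{-1,1\}$ and no fluctuation. In each period he sees $k^3$ flipped with probability $1/4$. He chooses whether to invest, $a^3\in\{0,1\}$, and receives

$$
R^3=\tfrac15\,a^3\,(2+2k^1+k^3).
$$

His action enters no kernel and no other player's reward. We call the resulting pure learning game an *investment game*.

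Investing is correct unless $k^1=k^3=-1$. At the prior belief about $k^1$, investing is myopically optimal whatever player 3 knows about his own type. Let $\mathrm{err}_T$ be the expected fraction of periods in which his action is incorrect.

**Theorem 4.** Fix $\varepsilon\in(0,1/8)$, and consider two properties of a horizon $T$.

- **(C)** In every Nash equilibrium, player 3 is in an $\varepsilon$-cascade on investing, and $\mathrm{err}_T\ge1/4-\varepsilon$.
- **(L)** In every Nash equilibrium, $\mathrm{err}_T\le\varepsilon$.

There are an investment game and an integer $D\ge2$ such that, for all $j\ge0$, (C) holds at $T=D^{16j+4}$ and (L) holds at $T=D^{16j+12}$. Moreover, no algorithm distinguishes the investment games in which (C) holds for all large $T$ from those in which (L) holds for all large $T$.

*Proof:* See Appendix F. ∎

**Remark:** As in [1], the investor learns his own type and herds nonetheless. Here, however, the outcome is the same in all equilibria of a given horizon. No equilibrium selection or refinement can make $\mathrm{err}_T$ converge in the first game of Theorem 4.

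## VI. Conclusion

For independent states made of a constant type and a strictly positive Markov component, zero-sum values converge to a computable limit when learning is unobstructed. When one player can obstruct another's learning, control of noisy observations alone can produce permanent oscillation and undecidability, both for values and for approximate cascades. A general theory of the long-run probability of cascades in the framework of [1] must therefore impose further restrictions.

Unobstructed learning is sufficient for convergence but not necessary, and Theorem 1 concerns only zero-sum games. Our counterexamples also use large action sets. It would be useful to know which restricted forms of interference still allow convergence.

## Appendix A (Proof of Lemma 1)

We drop the superscript $i$. Under $\mathcal P$, the player produces virtual observations $\tilde w_t$ and feeds them to $g'$. In each period he is either *attached* or *detached*. When he is attached, $\tilde w_t=w_t$ and we define $\tilde z_t=z_t$, which he need not know. When he is detached, he has drawn $(\tilde z_t,\tilde w_t)$ himself. He starts attached.

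Fix an action sequence. Let $\mathcal I_t$ consist of his type, his real observations and his own draws up to period $t$. He passes to period $t+1$ as follows.

1. If $t+1$ is exceptional, he becomes detached. He draws $z'$ from the conditional law of $\tilde z_t$ given $\mathcal I_t$. He then draws $(\tilde z_{t+1},\tilde w_{t+1})$ from the kernel of $\mathcal P'$ at $z'$.

2. If $t+1$ is not exceptional and he is attached, he stays attached.

3. Otherwise, let $\zeta$ be the conditional law of the real $z_{t+1}$ given $\mathcal I_t$. With probability $\beta$, using a fresh coin, he becomes attached. With the remaining probability he draws $\tilde z_{t+1}$ from
$$
\frac{Q_z(\cdot\mid k,\tilde z_t,a_t)-\beta\zeta}{1-\beta},
$$
and then draws $\tilde w_{t+1}$ from $Q_w(\cdot\mid k,\tilde z_{t+1},a_t)$. The display is a probability distribution because $Q_z\ge\beta$.

These rules use only $a_{1:t}$ and $\mathcal I_t$, so they define a strategy $g$.

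We claim that $(k,\tilde z_t,\tilde w_{1:t})$ has the open-loop law of $(k,z_t,w_{1:t})$ under $\mathcal P'$. This holds for $t=1$. In case 1, $(k,z',\tilde w_{1:t})$ has the same law as $(k,\tilde z_t,\tilde w_{1:t})$, and the correct kernel is then applied. In cases 2 and 3, the conditional law of $(\tilde z_{t+1},\tilde w_{t+1})$ given $\mathcal I_t$ and $\tilde z_t$ is the one prescribed by $Q_z$ and $Q_w$. In case 3 this is because $\tilde z_t$ is part of $\mathcal I_t$ and the two branches add up to $Q_z$. The claim follows by induction.

By (1), if rewards are evaluated at $\tilde z_t$, then $g$ earns exactly what $g'$ earns under $\mathcal P'$, against any opponent. Real and virtual rewards differ only in detached periods, and then by at most $2$. Each exceptional period starts a detached stretch of expected length at most $1/\beta$. This gives the bound $2n/(\beta T)$. ∎

## Appendix B (Proof of Lemma 2)

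Consider one block. Let $p$ be a distribution of player 1's type, and fix a block strategy for each type $k$. For a public history $h$ within the block, let $\phi_k(h)$ be the probability that type $k$ plays his part of $h$ when player 2 plays his part. This weight does not depend on player 2's last action, and $\sum_{a^1}\phi_k(h,a)=\phi_k(h)$. Put $\bar\phi=\sum_kp(k)\phi_k$.

**Lemma 5.** Each type in the support of $p$ has a *masked* strategy with weights $\bar\phi$. Against any opponent whose initial information is independent of $k$, the masked and original plays can be coupled so that they differ with probability at most $\sqrt{8I}$. Here $I$ is the mutual information between $k$ and the public history of the original play.

*Proof:* Let $\kappa_k(h)$ be the minimum of $\bar\phi(h')/\phi_k(h')$ over the prefixes $h'$ of $h$ with $\phi_k(h')>0$. The empty prefix is included, so $p(k)\le\kappa_k(h)\le1$.

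Type $k$ runs his original strategy. When it proposes $a^1$ at $h$, he accepts with probability $\kappa_k(h,a)/\kappa_k(h)$. From the first rejection on, including that period, he ignores his observations. At each history $h$ he then plays $a^1$ with probability proportional to

$$
\bar\phi(h,a)-\kappa_k(h,a)\phi_k(h,a)\ge0.\tag{7}
$$

The weight of reaching $h$ without a rejection is $\kappa_k(h)\phi_k(h)$. Suppose the total weight at $h$ is $\bar\phi(h)$. Then the weight that uses rule (7) at $h$ is $\bar\phi(h)-\sum_{a^1}\kappa_k(h,a)\phi_k(h,a)$, which is the sum of (7) over $a^1$. So the total weight at $(h,a)$ is $\bar\phi(h,a)$. By induction the masked strategy has weights $\bar\phi$.

The two plays agree unless there is a rejection. Let $\mathbb E_k$ refer to the original play of type $k$, and let $Y_t$ be the ratio $\bar\phi/\phi_k$ after $t$ periods. Then $Y_t$ is a positive supermartingale with $Y_0=1$, so $(1-Y_t)^+$ is a submartingale. By Doob's $L^2$ inequality, the probability of a rejection is

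$$
\mathbb E_k\max_{t\le\ell}(1-Y_t)^+\le2\Big(\mathbb E_k\big[((1-Y_\ell)^+)^2\big]\Big)^{1/2}\le\sqrt{8\,\mathbb E_k[-\ln Y_\ell]}.
$$

The last step uses $((1-y)^+)^2\le2(y-1-\ln y)$ and $\mathbb E_kY_\ell\le1$. Since $\sum_kp(k)\,\mathbb E_k[-\ln Y_\ell]=I$, Jensen's inequality finishes the proof. ∎

*Proof of Lemma 2:* Take an optimal strategy of player 1 in the game with $n$ blocks. We may assume that it depends on earlier blocks only through their public history $e$. Indeed, by (1), given $(k,e)$ his earlier observations are independent of player 2's variables and of the new block. Their conditional law does not depend on player 2's strategy, so he may redraw them at the start of each block. Let $p_e$ be the posterior on $k$ under this strategy.

In the game with $nR$ blocks, player 1 plays $n$ rounds of $R$ blocks. He keeps a virtual history $e$, initially empty. In round $j$ he privately selects one block uniformly at random. There he uses the block strategy prescribed at $e$. In the other blocks he uses its masked version for the distribution $p_e$. At the end of the round he appends the public history of the selected block to $e$.

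Fix a strategy of player 2. The weights of masked blocks do not depend on $k$, which has two consequences.

First, player 2 could simulate the selections and the masked blocks by himself. The selected blocks are therefore distributed as a play of the $n$-block game against some strategy of player 2. Their expected average reward is at least $U_{\ell,n}$.

Second, at the start of a selected block, the law of $k$ given player 2's information and the selections so far is $p_e$. Let $I_j$ be the expected decrease in the entropy of $p_e$ during round $j$. Then $\sum_jI_j\le\ln K$.

Now compare round $j$ with the play in which its selected block is masked too. By Lemma 5 and Jensen's inequality, the two plays can be coupled to agree until the end of the round, except with probability $\sqrt{8I_j}$. The modified round does not depend on the selection. So its expected average reward equals the expected reward of its selected block. Returning to the actual play changes each of these two quantities by at most $2\sqrt{8I_j}$. Hence

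$$
U_{\ell,nR}\ge U_{\ell,n}-\frac4n\sum_{j=1}^n\sqrt{8I_j}\ge U_{\ell,n}-12\sqrt{\frac{\ln K}n}.
$$

Exchanging the players gives $|U_{\ell,nR}-U_{\ell,n}|\le12\sqrt{\ln K/n}$. Comparing both $U_{\ell,n}$ and $U_{\ell,n'}$ with $U_{\ell,nn'}$ shows that the sequence is Cauchy. Letting $R\to\infty$ gives the stated bound. ∎

## Appendix C (Proof of Theorem 1)

Fix $\delta$ and $\ell$. Let $m=m(\delta)$ and $n=\lfloor(T-m)/\ell\rfloor$, and assume $n\ge1$. Consider the auxiliary $T$-period game in which each player is told his type and restarts occur in periods $m+1,\ m+\ell+1,\ \dots,\ m+(n-1)\ell+1$.

In this game, let player 1 use the strategy of Definition 1 for $m$ periods, and then an optimal strategy of the block game. The first $m$ periods reveal nothing about his type. At most $m+\ell$ periods lie outside the $n$ blocks. He therefore guarantees $U_{\ell,n}-2(m+\ell)/T$.

Use Lemma 1 to transfer this strategy to player 1's original law of motion. Given any strategy of player 2 in the original game, use Lemma 1 in the other direction to transfer it to the law of motion with restarts. Each transfer changes the payoff by at most $2/(\beta\ell)$.

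Player 1's transferred strategy uses his type only after period $m$. In the original game he runs it with $\hat k^1$ in place of $k^1$, playing arbitrarily where it is undefined. The play changes only if $\hat k^1\ne k^1$, which costs at most $2\delta$. The same argument applies to player 2, so

$$
|v_T-U_{\ell,n}|\le2\delta+\frac{2(m+\ell)}T+\frac4{\beta\ell}.\tag{8}
$$

Let $T\to\infty$ and then $\delta\to0$. By Lemma 2, every limit point of $v_T$ is within $4/(\beta\ell)$ of $U_\ell$. Since $\ell$ is arbitrary, $v_T$ converges, and Lemma 2 gives (2).

For (3), combine (2) and (8) with $\ell=\lceil T^{1/3}\rceil$. Since $T\ge2m$, the number $n$ is at least a constant times $T^{2/3}$, apart from boundedly many $T$ that are absorbed in $C$. If $K=1$, then $U_{T,1}=v_T$, and the last claim is a case of (2). ∎

## Appendix D (Proof of Lemma 3)

(a) The bit $o_1$ is uniform and independent of the later main bits, because (5) does not depend on $u$. Put $\tilde o_\tau=k\,o_{\tau+1}$ if $\lambda_\tau=\text{close}$, and $\tilde o_\tau=o_{\tau+1}$ otherwise.

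Sum (5) over the unobserved coordinates of $u'$. The flip with probability $1/4$ halves the remaining bias. So

$$
P(o_{\tau+1},y_{\tau+1}\mid y_\tau)=2^{-1-d}\;y_\tau^{\top}\big(E+\tilde o_\tau G_{\lambda_\tau}\big)\,y_{\tau+1},
$$

where $E$ is the matrix whose only nonzero entry is $E(0,0)=1$.

For uniform $y$, the matrix $\mathbb E[yy^\top]$ is the identity and $\mathbb E[y]$ is the unit vector of coordinate $0$. Summing over $y_1,\dots,y_{t+1}$, the probability of $o_{1:t+1}$ is therefore $2^{-(t+1)}$ times the $(0,0)$ entry of the ordered product

$$
\prod_{\tau=1}^t\big(E+\tilde o_\tau G_{\lambda_\tau}\big).
$$

Expand this entry as a sum over paths from $0$ to $0$. A path may stay at $0$ in any period, with weight $1$. It can leave $0$ only at the letter open. It can remain away from $0$ only at letters in $\Sigma$, and it can return only at the letter close. Its excursions are thus completed words, and the excursions over $s_j$ have total weight $kf(s_j)\chi_j$. Completed words are disjoint, so any subset of them can be used. The entry equals $\prod_j(1+kf(s_j)\chi_j)$.

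(b) The two parts of the fluctuation, and all flips, are independent. The fresh bit $q_\tau(\mu)$ enters $w_\tau^1$ only if $\mu=\mu_{\tau-1}^+$. It enters $w_{\tau+1}^1$ only if $\mu\ne\mu_\tau$. Under consistency these two cases exclude each other. Each check bit then contains its own independent uniform factor, which is one of the bits $q_\tau(\mu)$ or $q'_1(\mu)$. So the check bits are independent and uniform.

If $\mu=\mu_{t-1}^+\ne\mu_t$, player 1 sees noisy versions of both $q_t(\mu)$ and $kq'_{t+1}(\mu)$. Their product is $k$ unless one of three flips occurs. ∎

## Appendix E (Proof of Lemma 4)

Write $\Phi=\Phi(T)$.

### A. The strategy of player 2

Let $s$ attain the minimum in (6), and let $n=|s|$. Player 2 is always consistent. In mode $\mathsf L$ he plays $\sigma^2=1$ with probability $1/\sqrt T$, independently in each period. In mode $\mathsf H$ he plays $\sigma^2=1$ exactly when the letters since the last open spell $s$. Otherwise he chooses a uniform channel and the next symbol of $s$.

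Fix any strategy of player 1, and condition on either value of $k$. Let $\nu$ be the number of visits to $\mathsf H$. Each visit follows a period in mode $\mathsf L$ with $\sigma^1=1$ or $\sigma^2=1$. The expected number of such periods with $\sigma^2=1$ is at most $\sqrt T$. Each such period with $\sigma^1=1$ leads to $\mathsf Z$ with probability $1/\sqrt T$, and $\mathsf Z$ is entered at most once. So their expected number is also at most $\sqrt T$. Hence $\mathbb E\nu\le2\sqrt T$.

A visit to $\mathsf H$ ends one period after $n$ consecutive matches of the channels. Each match has conditional probability $1/B$. The expected length of a visit is therefore at most $\sum_{j=0}^nB^j\le2B^n$. This gives

$$
\rho_T\le\frac{4B^n}{\sqrt T}\le4\Phi .
$$

Let $P_+$ and $P_-$ be the laws of player 1's history in period $t$, given $k=1$ and $k=-1$. By (1) and Lemma 3, their log-likelihood ratio is

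$$
\sum_j\ln\frac{1+f(s)\chi_j}{1-f(s)\chi_j},
$$

and the sum has at most $\nu$ terms. By Lemma 3(a), under $P_+$ the bit $\chi_j$ has mean $f(s)$, conditionally on the history and actions of the period in which the word closes. Each term then has conditional mean

$$
f(s)\ln\frac{1+f(s)}{1-f(s)}\le4f(s)^2 .
$$

So the relative entropy of $P_+$ with respect to $P_-$ is at most $8f(s)^2\sqrt T\le8\Phi$. By Pinsker's inequality, their total variation distance is at most $2\sqrt\Phi$. Since $k$ is uniform, $\mathbb E[\gamma_tk]\le2\sqrt\Phi$.

Finally, (4) gives

$$
R^1\le\mathbf 1\{\mu=\mathsf H\}+\gamma k,\tag{9}
$$

so $J_T^1\le4\Phi+2\sqrt\Phi$.

### B. The strategy of player 1

Let $\Theta=2\ln(1/\eta)$. In each period, independently, player 1 chooses a uniform channel and plays $\sigma^1=1$ with probability $1/\sqrt T$. Let $\tau$ be the first period in which player 2 is inconsistent or the completed words satisfy $\sum_jf(s_j)^2\ge\Theta$. Put $\tau=T+1$ if there is none. Player 1 abstains through period $\tau$ and afterwards repeats one fixed guess.

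Through period $\tau$ no action uses an observation. Conditionally on these actions, the observations up to $w^1_{\tau+1}$ therefore have their open-loop law.

After an inconsistency, Lemma 3(b) supplies a guess with error probability at most $3\eta$. Otherwise player 1 guesses the sign of $\sum_jf(s_j)\chi_j$. By Lemma 3(a), given $k$ the bits $\chi_j$ are independent with means $kf(s_j)$. Hoeffding's inequality bounds the error probability by $e^{-\Theta/2}=\eta$. In both cases, each period after $\tau$ has conditional expected reward at least $1-6\eta$.

In period $\tau$ the reward is nonnegative. Before $\tau$ it is $1$ in mode $\mathsf H$ and $0$ otherwise. It remains to bound the time spent in $\mathsf L$ and $\mathsf Z$ before $\tau$.

Let $\nu$ now be the number of words completed before $\tau$. Under consistency every exit from $\mathsf H$ completes a word, so there are at most $\nu+1$ visits to $\mathsf L$ before $\tau$. A visit ends as soon as $\sigma^1=1$, so its expected length is at most $\sqrt T$. It contains at most one period with $\sigma^2=1$, so it leads to $\mathsf Z$ with probability at most $1/\sqrt T$. The expected fraction of periods spent in $\mathsf L$ or $\mathsf Z$ before $\tau$ is thus at most $2(\mathbb E\nu+1)/\sqrt T$.

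Let $n\ge0$ be the least integer with $B^n\ge\Phi\sqrt T/2$. We count short and long words separately.

- By (6), a word with $|s|<n$ has $f(s)^2\ge\Phi/(2\sqrt T)$. At most $2\Theta\sqrt T/\Phi$ such words are completed before $\tau$.
- A word with $|s|\ge n$ can close in period $t$ only if the channels matched in the preceding $n$ periods. This has probability at most $B^{-n}$. The expected number of such words is at most $TB^{-n}\le2\sqrt T/\Phi$.

Hence $\mathbb E\nu\le2(\Theta+1)\sqrt T/\Phi$, and

$$
J_T^1\ge1-6\eta-\frac1T-\frac2{\sqrt T}-\frac{4(\Theta+1)}\Phi .
$$

Since $4(\Theta+1)=C_\eta$, this proves (b). ∎

## Appendix F (Proof of Theorem 4)

The guarantees of Lemma 4 remain valid in the investment game. The two strategies ignore player 3, and the opposing player could simulate player 3's type, observations and actions by private randomization. Fix a Nash equilibrium, and write $\Phi=\Phi(T)$.

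### A. Small $\Phi$

Suppose that $\delta=8\Phi+2\sqrt\Phi\le1$. By Lemma 4(a), player 2 can guarantee $J_T^1+\rho_T\le\delta$. He minimizes this quantity, so $J_T^1\le\delta$ in equilibrium.

Let $\xi_t$ be the conditional mean of $k^1$ given player 1's history in period $t$, and let $e_t=\mathbb E|\xi_t|$. His expected equilibrium reward in period $t$ is at least $-e_t$. He could follow the equilibrium before period $t$ and guess the sign of $\xi_t$ from then on. This deviation is not profitable, so

$$
(T-t+1)\,e_t\le A_t,\qquad\text{where }A_t=\delta T+\sum_{\tau<t}e_\tau .
$$

It follows that $(T-t+1)A_{t+1}\le(T-t+2)A_t$. Hence $(T-t+2)A_t\le(T+1)\delta T$ for all $t\le T+1$. Take $t=T-r+1$ with $r=\lfloor\sqrt\delta\,T\rfloor$, and bound the last $r$ terms by $1$. This gives

$$
\sum_{t=1}^Te_t\le r+\frac{\delta T(T+1)}{r+1}\le3\sqrt\delta\,T .
$$

Let $\bar\xi_t=\mathbb E[k^1\mid a_{1:t-1}]$, so that $\mathbb E|\bar\xi_t|\le e_t$. By (1), $k^1$ is independent of $a_t^3$ given $a_{1:t-1}$. Player 3 does not gain by always investing, so

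$$
0\ge\sum_t\mathbb E\big[\mathbf 1\{a_t^3=0\}(2+2k^1+k^3)\big]\ge\sum_t\mathbb E\big[\mathbf 1\{a_t^3=0\}(1+2\bar\xi_t)\big]\ge\sum_tP(a_t^3=0)-2\sum_te_t .
$$

Thus player 3 is in a $6\sqrt\delta$-cascade on investing. Investing is incorrect with probability $1/4$, so $\mathrm{err}_T\ge1/4-6\sqrt\delta$. Property (C) therefore holds whenever $\Phi$ is small enough, depending only on $\varepsilon$.

### B. Large $\Phi$

Suppose that $\delta=6\eta+3/\sqrt T+C_\eta/\Phi\le1$. By Lemma 4(b), $J_T^1\ge1-\delta$. Player 2 can guarantee $J_T^1+\rho_T\le1$ by always announcing $\mathsf Z$. So $\rho_T\le\delta$ in equilibrium. By (9),

$$
\frac1T\sum_tP(\gamma_t\ne k^1)\le\frac1T\sum_t\mathbb E[1-\gamma_tk^1]\le2\delta .
$$

Let $r=\lceil\sqrt\delta\,T\rceil$. Some period $t_0\le r$ then has $P(\gamma_{t_0}\ne k^1)\le2\sqrt\delta$.

Player 3 could follow the equilibrium for $r$ periods. He could then act as if $k^1=\gamma_{t_0}$ and as if $k^3$ were the majority of his first $r$ observations. By Hoeffding's inequality, the majority fails with probability at most $e^{-r/8}$.

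Relative to the correct action, each error costs between $1/5$ and $1$. The deviation is not profitable, so

$$
\mathrm{err}_T\le5\Big(\frac rT+2\sqrt\delta+e^{-r/8}\Big)\le15\sqrt\delta+\frac5T+5e^{-\sqrt{6\eta}\,T/8}.
$$

Fix $\eta$ with $15\sqrt{7\eta}\le\varepsilon/2$. Property (L) then holds whenever $\Phi$ and $T$ are both large enough, depending only on $\varepsilon$ and $\eta$.

### C. Choice of $f$ and $B$

For the first assertion, take $f$ and $B$ from the proof of Theorem 2, with $D$ large. Then $\Phi\le2D^{-2}$ on one sequence of horizons and $\Phi\ge D^2$ on the other. For the second assertion, take $f$ and $B$ from the proof of Theorem 3. Then $\Phi(T)\to0$ if the instance has a solution, and $\Phi(T)\to\infty$ if it has none. ∎
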